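# Two Gates Suffice: Optimal Ratios for k-clustering Queries on Planar Road Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this article, we ask how well a $k$-clustering query can be answered in the true shortest path metric of a known, undirected road network when the possible centers are visible only through nearest neighbor searches. On planar networks, we give a randomized algorithm which makes $k\cdot\mathrm{poly}(1/\epsilon)$ non-adaptive searches and has ratio $5+\epsilon$ for $k$-means and $2+\epsilon$ for $k$-medians. No number of searches independent of the size of the network improves either constant. More generally, the optimal ratios on a proper minor-closed class containing all stars are $9-8/h$ and $3-2/h$, where $h$ is the largest integer such that the class contains every $K_{h,n}$. The main tool is a structural theorem. For any terminal set $T$ in a planar network, there are $|T|\cdot\mathrm{poly}(1/\epsilon)$ nodes such that every node can reach all of $T$, with stretch $1+\epsilon$, through just two of them. Our bounds count searches rather than running time.

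**Keywords**—$k$-clustering, $k$-means, $k$-medians, nearest neighbor search, planar graphs, graph minors.

## I. Introduction

A $k$-clustering query consists of a finite multiset $Q$ of nodes in a road network. It asks for a set $C$ of at most $k$ centers, taken from a nonempty set $P$ of *sites*, which minimizes
$$g_Q(C)=\sum_{q\in Q}d(q,C)^\nu .$$
Here $d$ is the shortest path metric. The exponent $\nu=1$ gives $k$-medians and $\nu=2$ gives $k$-means.

For example, suppose that some people wish to gather at $k$ restaurants. They have a map, but the list of restaurants with free tables belongs to a service which only reports the one closest to a given intersection. We call such a request a *probe*.

McClain and Kumar [1] answer a query with $k$ probes. They embed the network in Euclidean space, cluster $Q$ without looking at $P$, and probe at the resulting centers. With exact subroutines, their ratios are 5 for $k$-means and 3 for $k$-medians. These ratios refer to the embedded distances. If the embedding has distortion $D$, the resulting guarantees on the roads are $5D^2$ and $3D$, and planar networks on $n$ nodes can require $D=\Omega(\sqrt{\log n})$ [2]. Running the same recipe directly in the road metric gives 9 and 3, and these are tight for that recipe even on planar networks (§IV-B).

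What is the best ratio that probes can guarantee on the roads themselves? We show that the answer is determined by the complete bipartite minors of the network. If $K_{h+1,m}$ is excluded as a minor, then a number of probes linear in $k$ comes arbitrarily close to
$$\rho:=3^\nu-\frac{3^\nu-1}{h}.$$
If all the graphs $K_{h,n}$ and their subgraphs are allowed, then beating $\rho$ can require probing a constant fraction of the network. Table I lists some cases.

| Networks | $h$ | $k$-medians | $k$-means |
|---|---|---|---|
| Outerplanar | 1 | 1 | 1 |
| Planar, or on any fixed surface | 2 | 2 | 5 |
| Treewidth at most $w$ | $w$ | $3-2/w$ | $9-8/w$ |
| Unrestricted | $\infty$ | 3 | 9 |

*Table I: The infimum of the ratios achievable with a number of probes independent of the size of the network.*

The second row includes road networks with any fixed number of overpasses.

Section II proves the structural theorem, Section III uses it to analyze the algorithm, and Section IV gives the matching lower bound. We first describe the algorithm (§I-A) and earlier work (§I-B).

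### §I-A. ALGORITHM AND NOTATION

The network $G=(V,E)$ is connected and undirected, has positive edge lengths, and is known to the algorithm. The set $P\subset V$ is unknown and is fixed before any random choices are made. In Sections II and III, $G$ has no $K_{h+1,m}$ minor, where $h\ge1$ and $m\ge2$. For planar networks one can take $h=2$ and $m=3$. The exponent $\nu\ge1$ is any fixed real number. Constants in $O(\cdot)$, including those in exponents, may depend on $h$, $m$ and $\nu$.

**Algorithm 1** Gate Probing

**Require:** $G$, $Q$, $k$, and $0<\epsilon<1$

1. $C'\leftarrow$ an $\alpha$-approximate minimizer of $g_Q$ among sets of at most $k$ nodes of $V$
2. $S\leftarrow$ a set of $s$ independent samples from $Q$, drawn with probability proportional to $d(q,C')^\nu$ (empty if $g_Q(C')=0$)
3. $Z\leftarrow$ the set given by Theorem 1 for $T=C'\cup S$ and $\epsilon$
4. $P'\leftarrow\{\text{nearest\_neighbor}(z,P):z\in Z\}$
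5. **return** the set $C\subset P'$ with $|C|\le k$ which minimizes $g_Q$

Line 1 can be done in polynomial time with $\alpha=O(1)$ [3]. The sample size $s=k(2/\epsilon)^{O(1)}$ is specified in §III-B. We write $\hat C=\{c_1,c_2,\dots\}\subset P$ for an optimal answer, $\mathrm{OPT}=g_Q(\hat C)$, and $\mathrm{ALG}=g_Q(C)$. The members of $Q$ nearest to $c_j$ form the cluster $Q_j$, with ties broken by index.

For each node $p$ we fix a shortest path tree rooted at $p$, and write $\pi(p,q)$ for its path to $q$. The *detour* caused by visiting $z$ on the way from $p$ to $q$ is
$$\Delta_p(z,q):=d(p,z)+d(z,q)-d(p,q).$$
The triangle inequality gives
$$\Delta_p(z,q)\le\Delta_p(z',q')+2d(z,z')+2d(q,q'),\tag{I.1}$$
$$\Delta_p(z,q)\le\Delta_p(z,y)+\Delta_p(y,q),\tag{I.2}$$
$$d(p,z)-d(p,q)\le\Delta_p(z,q)\le2d(p,z).\tag{I.3}$$

### §I-B. PREVIOUS AND RELATED WORK

The case $k=1$ is the aggregate nearest neighbor problem [4; 5]. For larger $k$, the closest works are [1] and that of Goyal, Jaiswal and Kumar [6]. The latter samples clients and takes sites nearest to the samples, obtaining $3+\epsilon$ and $9+\epsilon$ in general metrics. We know of no better earlier ratios for probes in planar metrics. Exploring a hidden set by nearest neighbor probes is studied, with other objectives, in [7; 8].

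When the possible centers are given explicitly, planar networks admit approximation schemes and small sets of candidate centers [9; 10; 11]. Section IV shows that those ratios cannot be reached with few probes.

Our gates resemble the access nodes of transit node routing [12] and the portals of [13; 14]. The portal constructions use $O(\epsilon^{-1}\log n)$ portals per node. A theorem of Bourneuf and Pilipczuk [15], which we use, yields $\mathrm{poly}(1/\epsilon)$ per node at a single distance scale. Theorem 1 reduces the number needed to reach a given terminal set to the optimal value $h$, for all scales at once.

Several techniques are borrowed. Rounding vectors of distances is standard (see [11]). Exchanging crossing shortest paths in order to build a minor follows Chepoi, Estellon and Vaxès [16]. Combining fractional domination with VC-dimension follows Alon et al. [17]. The sampling distribution in line 2 is that of [18].

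## II. Gates

In this section we prove the structural theorem. We start with $h+1$ terminals at one distance scale, then allow many terminals, and finally combine the scales.

### §II-A. TOOLS

Put $t=h+m+1$, so that $G$ has no $K_t$ minor. We use four known facts.

**Fact 1** ([16; 19]; see [20, Theorem 1]). *The balls of an edge-weighted graph with no $K_t$ minor form a set system of VC-dimension at most $t-1$.*

For any fixed $f:V\to\mathbb R$, the same bound therefore holds for the sets
$$\{v:d(x,v)+f(v)\le u\},\qquad x\in V,\ u\in\mathbb R.\tag{II.1}$$
To see this, attach a leaf to each $v$ by an edge of length $M+f(v)$, with $M$ large. This creates no $K_t$ minor, and the sets (II.1) are the traces of balls on the new leaves.

**Fact 2** ([21]). *Fix a distribution on a finite set, a set system of VC-dimension at most $D$ on it, and $0<\eta,\beta\le1/2$. With probability at least $1-\beta$, a sample of $O(\eta^{-1}(D\log(1/\eta)+\log(1/\beta)))$ independent points meets every member of the system which has measure at least $\eta$.*

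**Fact 3** ([22]). *In a graph with no independent set of size $h+1$, two independent samples from any distribution on the vertices are equal or adjacent with probability at least $1/h$.*

Given a totally ordered partition of $V$ and a part $X$, let $W_r(X)$ be the set of parts $Y$ for which some path of length at most $r$ joins $X$ to $Y$ and meets no part smaller than $Y$.

**Fact 4** ([15, Theorem 1.7]). *If $G$ has no $K_t$ minor and $\sigma>0$, one can compute in polynomial time an ordered partition into parts of diameter at most $\sigma$ such that $|W_r(X)|=O((r/\sigma)^t)$ for every part $X$ and every $r>\sigma$.*

### §II-B. GATES FOR $h+1$ TERMINALS

**Lemma 1.** *Let $q_0,\dots,q_h$ be distinct nodes and let $0<\delta\le r$. There is a set $Y$ of $O((r/\delta)^{h+2})$ nodes with the following property. If $p$ is within distance $r$ of every $q_i$, then there are indices $i\ne j$ and a node $x$ on $\pi(p,q_i)$ with $d(x,Y)\le\delta$ and $\Delta_p(x,q_j)\le2\delta$.*

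*Proof:* Consider only nodes $p$ within distance $r$ of every $q_i$. Call $\pi(p,q_i)$ the $i$-th *leg* of $p$, and call the vector $(\lfloor d(p,q_i)/\delta\rfloor)_i$ its *type*. Say that $p$ and $p'$ *cross* if leg $i$ of $p$ meets leg $j$ of $p'$ for some $i\ne j$. Every node crosses itself. In each type, choose a maximal set of *representatives*, no two of which cross.

We claim that each type has fewer than $m$ representatives. Suppose that there are $m$. The *body* of a representative is the set of nodes lying on at least two of its legs. The legs are root paths in one tree, so the body is connected and meets each leg in a nonempty initial segment.

A body meets no leg of another representative, since that would be a crossing. In particular the bodies are disjoint, and since $m\ge2$, no body contains any $q_i$. Removing a representative's body from its $i$-th leg thus leaves a nonempty path ending at $q_i$. Let $B_i$ be the union of these $m$ paths.

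Each $B_i$ is connected, avoids all the bodies, and is adjacent to each of them. For $i\ne j$, a node of $B_i\cap B_j$ would either lie in a body or give a crossing between two representatives, so there is no such node. The sets $B_0,\dots,B_h$ and the $m$ bodies form a $K_{h+1,m}$ minor, which proves the claim.

On each leg of each representative, choose at most $r/\delta+1$ nodes so that every node of the leg is within $\delta$ of one of them. Let $Y$ consist of the chosen nodes. There are $O((r/\delta)^{h+1})$ types, so $Y$ has the stated size.

By maximality, any $p$ crosses a representative $p'$ of its own type, say at $x\in\pi(p,q_i)\cap\pi(p',q_j)$ with $i\neq j$. Then $d(x,Y)\le\delta$, and
$$d(p,x)=d(p,q_i)-d(x,q_i)\le d(p',q_i)+\delta-d(x,q_i)\le d(p',x)+\delta .$$
Hence $d(p,x)+d(x,q_j)\le d(p',q_j)+\delta\le d(p,q_j)+2\delta$. ■

### §II-C. GATES FOR MANY TERMINALS

Given $A\subset V$ and $r$, write $A_p=\{q\in A:d(p,q)\le r\}$. A set $\Gamma$ *serves $A_p$ with detour $\delta$* if every $q\in A_p$ has a $z\in\Gamma$ with $\Delta_p(z,q)\le\delta$. We call $Z$ an *$(r,\delta)$-gate set* for $A$ if, for every node $p$, some set of at most $h$ members of $Z$ serves $A_p$ with detour $\delta$.

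**Lemma 2.** *For $0<\delta\le r$, every $A\subset V$ has an $(r,\delta)$-gate set of size at most $(2|A|r/\delta)^{O(1)}$.*

*Proof:* By Fact 2, there is an integer constant $\gamma\ge h$ with the following property. For any distribution and any set system of VC-dimension at most $t-1$, some $\gamma$ or fewer points of the support meet all members of measure at least $1/(2h)$.

Put $\delta'=\delta/(4\gamma)$ and $Z_0=A$. Obtain $Z_{l+1}$ by adding to $Z_l$ the set of Lemma 1, with parameters $2r$ and $\delta'$, for every $h+1$ distinct members of $Z_l$. Let $Z=Z_{\gamma-h+1}$. The number of rounds is constant, so $Z$ has the stated size.

Fix $p$ with $A_p\neq\emptyset$. We show, for $1\le l\le\gamma-h+1$, that at most $\gamma-l+1$ members of $Z_l$ serve $A_p$ with detour $4l\delta'$. The last value of $l$ gives the lemma.

*The case $l=1$.* For $q\in A_p$, let $y(q)$ be the first node on $\pi(p,q)$ within distance $\delta'$ of $Z_1$. It exists because $q\in Z_1$. Write $q\to q'$ if $\Delta_p(y(q),q')\le2\delta'$, and note that $q\to q$.

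Given $h+1$ distinct members of $A_p$, take $i$, $j$ and $x$ from Lemma 1. The node $y(q_i)$ comes no later than $x$ on $\pi(p,q_i)$, so $\Delta_p(y(q_i),x)=0$. By (I.2), $q_i\to q_j$. The undirected graph underlying this relation therefore has no independent set of size $h+1$.

By Fact 3 and symmetry, independent samples $q,q'$ from any distribution on $A_p$ satisfy $q\to q'$ with probability at least $1/(2h)$. So for every distribution of $q'$, some fixed $q$ achieves that probability. The minimax theorem now gives one distribution of $q$ such that $\Pr[q\to q']\ge1/(2h)$ for every fixed $q'\in A_p$. Under the induced distribution of $y(q)$, each of the sets
$$\{v:d(q',v)+d(p,v)\le d(p,q')+2\delta'\},\qquad q'\in A_p,$$
has measure at least $1/(2h)$.

These sets have the form (II.1), so at most $\gamma$ of the nodes $y(q)$ meet all of them. Those nodes serve $A_p$ with detour $2\delta'$. Moving each to its nearest member of $Z_1$ gives detour $4\delta'$ by (I.1).

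*From $l$ to $l+1$.* Discard every node of the current set which serves no member of $A_p$. By (I.3), the others are within $r+4l\delta'\le2r$ of $p$. If at most $h$ remain, there is nothing to do.

Otherwise apply Lemma 1 to $h+1$ of them, say $z_0,\dots,z_h$, and take $z\in Z_{l+1}$ within $\delta'$ of the resulting $x$. Then $\Delta_p(z,z_i)\le2\delta'$ and $\Delta_p(z,z_j)\le4\delta'$. Replace both $z_i$ and $z_j$ by $z$. The set becomes smaller, and by (I.2) the detour grows by at most $4\delta'$. ■

To make the size linear in $|A|$, we apply Lemma 2 only to small sets.

**Lemma 3.** *For $0<\delta\le r$, every $A\subset V$ has an $(r,\delta)$-gate set of size at most $|A|(2r/\delta)^{O(1)}$.*

*Proof:* Take the partition of Fact 4 with $\sigma=\delta/4$, and mark one node in each part. Let $\mathcal Y$ be the union of the sets $W_r(X)$ over the parts $X$ which meet $A$. For each $Y\in\mathcal Y$, use Lemma 2 to build a $(2r,\delta/2)$-gate set $Z_Y$ for the marked nodes of the parts in $W_{2r}(Y)$. By Fact 4, the union $Z$ of the sets $Z_Y$ has the stated size.

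Fix $p$ with $A_p\ne\emptyset$. For $q\in A_p$, let $X_q$ be the smallest part meeting $\pi(p,q)$, and let $x_q$ be its marked node. Then $X_q\in\mathcal Y$, $d(p,x_q)\le2r$, and $\Delta_p(x_q,q)\le\delta/2$.

Let $Y=X_{q^*}$ be the largest of the parts $X_q$. For any $q\in A_p$, we can walk from $Y$ back to $p$ along $\pi(p,q^*)$ and then to $X_q$ along $\pi(p,q)$. This walk has length at most $2r$ and meets no part smaller than $X_q$. Thus $X_q\in W_{2r}(Y)$.

Consequently, at most $h$ members of $Z_Y$ serve all the nodes $x_q$ with detour $\delta/2$. By (I.2), they serve $A_p$ with detour $\delta$. ■

### §II-D. ALL SCALES AT ONCE

Let $T\subset V$ be a nonempty set of terminals and let $0<\epsilon\le1$. List $T$ in farthest-first order [23]. Let $\lambda(q)$ be the distance from $q$ to the earlier terminals, with $\lambda=\infty$ for the first one. For each integer $i$, define
$$\delta_i=\epsilon2^i/3,\qquad r_i=9\cdot2^i/\epsilon,\qquad N_i=\{q\in T:\lambda(q)>\delta_i\}.$$
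Every terminal is within $\delta_i$ of $N_i$. Let $A_i$ consist of the members of $N_i$ which are within $2r_i$ of another member of $N_i$.

**Lemma 4.** $\sum_i|A_i|=O(|T|\log(2/\epsilon))$.

*Proof:* Call $q\in N_i$ *young* at scale $i$ if $\lambda(q)\le4r_i$, and *old* otherwise. Old terminals are more than $4r_i$ apart. Hence each old member of $A_i$ has a young terminal within $2r_i$, and no young terminal is obtained twice in this way. So $|A_i|$ is at most twice the number of young terminals.

A terminal is young only when $\delta_i<\lambda(q)\le4r_i$, which holds for $O(\log(2/\epsilon))$ values of $i$. ■

Each node will need gates from only one scale, because a nearby gate serves all distant terminals. This gives the structural theorem.

**Theorem 1.** *Suppose that $G$ has no $K_{h+1,m}$ minor. Given a nonempty $T\subset V$ and $0<\epsilon\le1$, one can compute in polynomial time a set $Z$ of at most $|T|(2/\epsilon)^{O(1)}$ nodes with the following property. Every node $p$ has a set $\Gamma(p)\subset Z$ of at most $h$ gates, all within distance $10\,d(p,T)/\epsilon$ of $p$, such that*
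$$\min_{z\in\Gamma(p)}\big(d(p,z)+d(z,q)\big)\le(1+\epsilon)\,d(p,q)\qquad\text{for every }q\in T.$$

*Proof:* Let $Z$ be the union of $T$ and an $(r_i,\delta_i)$-gate set for each nonempty $A_i$. Lemmas 3 and 4 bound its size. The construction uses Fact 4, shortest paths, greedy choices, and enumeration of tuples of constant length, so it takes polynomial time.

For $p\in T$, take $\Gamma(p)=\{p\}$. Otherwise choose $i$ with $2^i\le d(p,T)<2^{i+1}$, and let $N$ be the set of members of $N_i$ within $r_i$ of $p$. This set is nonempty. If $|N|=1$, take $\Gamma(p)=N$. If $|N|\ge2$, then $N\subset A_i$, and we take a minimal set of at most $h$ members of $Z$ serving $N$ with detour $\delta_i$. In either case, (I.3) puts every gate within $r_i+\delta_i\le10\cdot2^i/\epsilon$ of $p$.

A terminal $q$ with $d(p,q)\le8\cdot2^i/\epsilon$ is within $\delta_i$ of $N$. By (I.1), it is served with detour $3\delta_i=\epsilon2^i\le\epsilon d(p,q)$.

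This applies to the terminal nearest to $p$, so its gate $z^*$ satisfies $d(p,z^*)\le3\cdot2^i$. Every terminal $q$ with $d(p,q)>8\cdot2^i/\epsilon$ then has $\Delta_p(z^*,q)\le6\cdot2^i\le\epsilon d(p,q)$. ■

The number of gates is optimal. Give $K_{h,n}$ unit lengths and let $T$ be the side of size $h$. A node $p\notin Z$ on the other side reaches a terminal with detour less than 2 only by using that terminal as the gate. It therefore needs $h$ gates.

## III. k-means and k-medians

We now analyze Algorithm 1. The algorithm probes the gates of every optimal center, although it does not know which gates these are. We show that one of the answers is a good substitute for that center.

### §III-A. RATIO FOR ONE CLUSTER

**Lemma 5.** *Let $c\in P$, let $z_1,\dots,z_h$ be nodes, and let $a_i$ be a site nearest to $z_i$. Let $Q'$ be a multiset of nodes in which each $q$ has a number $L(q)\ge\min_i(d(c,z_i)+d(z_i,q))$. Then*
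$$\min_i\sum_{q\in Q'}d(q,a_i)^\nu\le\rho\sum_{q\in Q'}L(q)^\nu .$$

*Proof:* Assume that $Q'\neq\emptyset$. Assign each $q$ to an index attaining its minimum, and ignore unused indices. Let $w_i$ be the fraction of $Q'$ assigned to $i$, let $u_i$ be the average of $L^\nu$ over that class, and put $U=\sum_iw_iu_i$.

Write $\ell_i=d(c,z_i)$. Then $\ell_i^\nu\le u_i$, and $d(z_i,a_i)\le\ell_i$ because $c$ is a site. Hence
$$d(q,a_i)\le\begin{cases}L(q)&\text{if $q$ is in class $i$,}\\ L(q)+2\ell_i&\text{otherwise.}\end{cases}\tag{III.1}$$
This settles the case $h=1$, so suppose that $h\ge2$.

Put $\kappa=3^{\nu-1}$. By convexity, $(L+2\ell)^\nu\le\kappa(L^\nu+2\ell^\nu)$. The average of $d(q,a_i)^\nu$ over $Q'$ is therefore at most
$$w_iu_i+\kappa(U-w_iu_i)+2\kappa(1-w_i)u_i=\kappa U+b_iu_i,$$
where $b_i:=2\kappa-(3\kappa-1)w_i$.

If some $b_i\le0$ we are done, because $\rho\ge(3\kappa+1)/2\ge\kappa$. Otherwise,
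$$\min_ib_iu_i\le\Big(\sum_iw_i\sqrt{b_iu_i}\Big)^2\le U\sum_iw_ib_i\le\Big(2\kappa-\frac{3\kappa-1}{h}\Big)U,$$
where the second step is the Cauchy–Schwarz inequality and the third uses $\sum_iw_i^2\ge1/h$. Adding $\kappa U$ gives $\rho U$. ■

Taking $T=Q$ in Theorem 1 and applying Lemma 5 to each $Q_j$ already gives a deterministic algorithm. It has ratio $(1+\epsilon)^\nu\rho$ and makes $|Q|(2/\epsilon)^{O(1)}$ probes. The sample in line 2 replaces $|Q|$ by $k$.

### §III-B. RATIO FOR $k$ CLUSTERS

Set
$$\eta=\frac{\epsilon^{2\nu+1}}{41^\nu\alpha},\qquad s=\big\lceil Kk\,\eta^{-1}\log(1/\eta)\big\rceil,$$
where $K$ is a sufficiently large constant. Let $\Gamma$ be as in Theorem 1 for $T=C'\cup S$. Call $q\in Q_j$ *lost* if $\Delta_{c_j}(z,q)>4\epsilon\,d(c_j,q)$ for every $z\in\Gamma(c_j)$.

**Lemma 6.** *With probability at least $1-\epsilon^k$,*
$$\sum_{q\text{ lost}}d(q,C')^\nu\le\eta\,\alpha\,\mathrm{OPT}.$$

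*Proof:* The claim is trivial if $g_Q(C')=0$, so assume otherwise. For every array of nodes $(z_{ji})$, with $h$ entries for each center $c_j$, consider the set
$$\bigcup_j\big\{q\in Q_j:\Delta_{c_j}(z_{ji},q)>\epsilon\,d(c_j,q)\text{ for all }i\big\}.\tag{III.2}$$
This family of sets does not depend on the sample.

The condition $\Delta_{c_j}(z,q)\le\epsilon d(c_j,q)$ can be written as
$$d(z,q)-(1+\epsilon)d(c_j,q)\le-d(c_j,z).$$
For fixed $j$, this has the form (II.1). On $Q_j$, each set (III.2) is the complement of a union of $h$ such sets. By the Sauer–Shelah lemma, the family has VC-dimension $O(1)$ on $Q_j$. A shattered set therefore has $O(1)$ points in each cluster, so the whole family has VC-dimension $O(k)$.

By Fact 2, with probability at least $1-\eta^k\ge1-\epsilon^k$, the sample meets every set (III.2) of sampling measure at least $\eta$. Suppose that it does.

Take the array which lists the sets $\Gamma(c_j)$, with repetitions if needed. Its set (III.2) contains every lost point. It misses $S$ by Theorem 1, since $S\subset T$. The lost points thus have measure less than $\eta$, so the sum in the lemma is at most $\eta\,g_Q(C')$. Finally, $g_Q(C')\le\alpha\,\mathrm{OPT}$ because $\hat C$ is a candidate in line 1. ■

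**Lemma 7.** *If $q\in Q_j$ is lost and $a$ is a site nearest to some $z\in\Gamma(c_j)$, then $d(q,a)\le41\,d(q,C')/\epsilon^2$.*

*Proof:* Let $b\in C'$ be nearest to $q$, and suppose that $d(q,b)<\epsilon d(c_j,q)$. Since $b\in T$, some gate of $c_j$ serves $b$ with detour $\epsilon d(c_j,b)$. By (I.1), that gate serves $q$ with detour at most
$$\epsilon d(c_j,b)+2d(q,b)\le4\epsilon\,d(c_j,q),$$
which is impossible for a lost point.

Hence $d(c_j,q)\le d(q,b)/\epsilon$, and $d(c_j,T)\le2d(q,b)/\epsilon$. Theorem 1 now gives $d(c_j,z)\le20\,d(q,b)/\epsilon^2$. Since $d(z,a)\le d(z,c_j)$,
$$d(q,a)\le d(q,c_j)+2d(c_j,z)\le41\,d(q,b)/\epsilon^2.\tag{III.3}$$
■

Apply Lemma 5 to the points of $Q_j$ which are not lost, with $c=c_j$, the gates $\Gamma(c_j)$, and $L(q)=(1+4\epsilon)d(c_j,q)$. This selects one member of $P'$ for each cluster. The points which are not lost pay at most $(1+4\epsilon)^\nu\rho\,\mathrm{OPT}$ in total.

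By Lemmas 6 and 7, with probability at least $1-\epsilon^k$ the lost points pay at most
$$(41/\epsilon^2)^\nu\eta\,\alpha\,\mathrm{OPT}=\epsilon\,\mathrm{OPT}.$$
Line 5 does at least as well as this selection. Dividing $\epsilon$ by a constant, we obtain the following theorem.

**Theorem 2.** *Suppose that $G$ has no $K_{h+1,m}$ minor, and let $0<\epsilon<1$. Algorithm 1, run with a suitable constant fraction of $\epsilon$, makes at most $k(2/\epsilon)^{O(1)}$ non-adaptive probes. With probability at least $1-\epsilon^k$,*
$$\mathrm{ALG}\le\Big(3^\nu-\frac{3^\nu-1}{h}+\epsilon\Big)\mathrm{OPT}.$$
*On planar networks, the ratio is $5+\epsilon$ for $k$-means and $2+\epsilon$ for $k$-medians.*

### §III-C. APPROXIMATE VERSION

The probes are chosen in polynomial time. Line 5 can be carried out exactly by examining $(2/\epsilon)^{O(k)}$ subsets of $P'$, or by any approximation algorithm for clustering with an explicit list of sites.

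The probes may also be approximate. If a probe at $z$ returns a site within $(1+\tau)d(z,P)$ of $z$, then (III.1) and (III.3) hold with their upper bounds multiplied by $1+\tau$. No other step uses the accuracy of the probes, which gives the following.

**Corollary 1.** *With $(1+\tau)$-approximate probes and a $\beta$-approximation in line 5, Theorem 2 holds with ratio $\beta(1+\tau)^\nu(\rho+\epsilon)$.*

## IV. Optimality of the Ratio

### §IV-A. HIDING A SITE

Fix $h,k\ge1$, a large integer $M$, and $0<\theta<1$. Build a network as follows:

- Join each of $q_1,\dots,q_h$ to each of $v_1,\dots,v_M$ by an edge of length 1.
- Attach a leaf $u_i$ to each $q_i$ by an edge of length $1-\theta$.
- Attach leaves $f_1,\dots,f_{k-1}$ to $q_1$ by edges of length $3h$.

This is a subgraph of $K_{h,M+h+k-1}$, so it is planar when $h\le2$. The query $Q$ consists of all the $q_i$ and all the $f_l$. The sites are all the $u_i$, all the $f_l$, and one node $v_J$, where $J$ is uniformly random.

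**Lemma 8.** *In this instance $\mathrm{OPT}\le h$, and every answer which omits $v_J$ costs at least $(1-\theta)^\nu+(h-1)(3-\theta)^\nu$.*

*Proof:* The answer consisting of $v_J$ and all the $f_l$ costs $h$. An answer which omits some $f_l$ costs at least $(3h)^\nu\ge h3^\nu$.

An answer which contains all the $f_l$ and omits $v_J$ has room for only one $u_i$. That site is at distance $1-\theta$ from $q_i$ and $3-\theta$ from each other $q_j$. The sites $f_l$ are farther from all of these points. ■

**Lemma 9.** *An algorithm making at most $N$ probes includes $v_J$ in its answer with probability at most $(N+k)/M$.*

*Proof:* A probe at a leaf returns that leaf, and a probe at $q_i$ returns $u_i$. From $v_j$ with $j\ne J$, the sites $u_i$ are at distance $2-\theta$ and $v_J$ is at distance 2. Breaking ties by index, that probe returns $u_1$. So only a probe at $v_J$ has an answer which depends on $J$.

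Fix the random choices of the algorithm, and run it with $v_J$ deleted from $P$. This run probes or outputs at most $N+k$ of the nodes $v_j$. If $v_J$ is not among them, the run on the actual instance is identical and omits $v_J$. ■

Taking $\theta$ small and $M=\lceil(N+k)/\epsilon\rceil$, and averaging over $J$, we have the following.

**Theorem 3.** *For all $h,k,N\ge1$, $\nu\ge1$ and $0<\epsilon<1$, there are a weighted subgraph of some $K_{h,n}$ with $O(h+(N+k)/\epsilon)$ nodes and a query of size $h+k-1$ with the following property. For every adaptive, randomized algorithm making at most $N$ probes, there is a set of sites on which its answer costs at least $(\rho-\epsilon)\mathrm{OPT}$ with probability at least $1-\epsilon$.*

### §IV-B. OTHER NETWORKS AND OTHER FUNCTIONS $g_Q$

**Corollary 2.** *Let $\mathcal G$ be a minor-closed class which contains all stars but not all graphs. Let $h$ be the largest integer such that $K_{h,n}\in\mathcal G$ for every $n$. Consider algorithms for weighted networks in $\mathcal G$ whose number of probes is bounded in terms of $k$ and $|Q|$. The infimum of the ratios which they can guarantee with probability $2/3$ is $3^\nu-(3^\nu-1)/h$.*

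*Proof:* The number $h$ is finite because $K_{j,j}$ has a $K_j$ minor. By its maximality, some $K_{h+1,m}$ with $m\ge2$ is excluded, so Theorem 2 applies. The networks of Theorem 3 belong to $\mathcal G$. ■

Outerplanar graphs exclude $K_{2,3}$. Graphs on a fixed surface include every $K_{2,n}$ and, by Euler's formula, exclude some $K_{3,m}$. Graphs of treewidth at most $w$ include every $K_{w,n}$ and exclude $K_{w+1,w+1}$. This gives the first three rows of Table I.

For the last row, letting $h$ grow in Theorem 3 gives the lower bound $3^\nu$. The recipe of [1], run in the road metric with an optimal $C'$, attains this ratio. Indeed, its answer is within $2d(q,C')+d(q,\hat C)$ of each $q$, and Minkowski's inequality applies.

That recipe gains nothing from planarity. Take $k=1$, and join each of many query points to a node $b$ by an edge of length $1-\theta$ and to a node $c$ by an edge of length 1. Attach a leaf $u$ to $b$ at distance $2-2\theta$, and let $P=\{u,c\}$. The recipe probes at $b$ and returns $u$, for a ratio of $(3-3\theta)^\nu$.

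For $k$-centers, planarity does not help any algorithm with few probes. The instance of §IV-A with $h=2$ forces a ratio of $3-\theta$. Ratio 3 is attained on every network by the standard method of probing at the first $k$ points in a farthest-first order of $Q$. Those points are within $2\,\mathrm{OPT}$ of every query point [23], and each has a site within $\mathrm{OPT}$.

## V. Conclusions and Future Work

We have determined how well $k$-means and $k$-medians queries can be answered by nearest neighbor probes on minor-closed classes of undirected networks. On planar networks the optimal ratios are 5 and 2, measured in true road distances, and a number of probes linear in $k$ comes arbitrarily close to both.

The exponent of $1/\epsilon$ produced by Lemma 2 is a very large constant, and we have not implemented the algorithm. Finding the right exponent for planar networks is a natural next step. It would also be useful to preprocess the network so that the probes can be chosen in time nearly independent of its size, and to determine the best planar ratio when exactly $k$ probes are allowed.

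## References

[1] J. W. McClain and P. Kumar, "Fast k-clustering queries on road networks."

[2] I. Newman and Y. Rabinovich, "A lower bound on the distortion of embedding planar metrics into Euclidean space," *Discrete & Computational Geometry*, vol. 29, 2003.

[3] A. Gupta and K. Tangwongsan, "Simpler analyses of local search algorithms for facility location," arXiv:0809.2554.

[4] D. Papadias, Y. Tao, K. Mouratidis, and C. K. Hui, "Aggregate nearest neighbor queries in spatial databases," *ACM Transactions on Database Systems*, vol. 30, 2005.

[5] F. Li, B. Yao, and P. Kumar, "Group enclosing queries," *IEEE Transactions on Knowledge and Data Engineering*, vol. 23, 2011.

[6] D. Goyal, R. Jaiswal, and A. Kumar, "FPT approximation for constrained metric k-median/means," in *IPEC*, 2020.

[7] S. Har-Peled, N. Kumar, D. M. Mount, and B. Raichel, "Space exploration via proximity search," arXiv:1412.1398.

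[8] H. Black and G. So, "Learning nearest-neighbor maps from adaptive queries," arXiv:2608.07352.

[9] V. Cohen-Addad, P. N. Klein, and C. Mathieu, "Local search yields approximation schemes for k-means and k-median in Euclidean and minor-free metrics," arXiv:1603.09535.

[10] V. Cohen-Addad, M. Pilipczuk, and M. Pilipczuk, "Efficient approximation schemes for uniform-cost clustering problems in planar graphs," arXiv:1905.00656.

[11] V. Cohen-Addad, D. Saulpic, and C. Schwiegelshohn, "A new coreset framework for clustering," arXiv:2104.06133.

[12] H. Bast, S. Funke, P. Sanders, and D. Schultes, "Fast routing in road networks with transit nodes," *Science*, vol. 316, 2007.

[13] M. Thorup, "Compact oracles for reachability and approximate distances in planar digraphs," *Journal of the ACM*, vol. 51, 2004.

[14] I. Abraham and C. Gavoille, "Object location using path separators," in *PODC*, 2006.

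[15] R. Bourneuf and M. Pilipczuk, "Bounding ε-scatter dimension via metric sparsity," in *SODA*, 2025; arXiv:2410.10191.

[16] V. Chepoi, B. Estellon, and Y. Vaxès, "Covering planar graphs with a fixed number of balls," *Discrete & Computational Geometry*, vol. 37, 2007.

[17] N. Alon, G. Brightwell, H. A. Kierstead, A. V. Kostochka, and P. Winkler, "Dominating sets in k-majority tournaments," *Journal of Combinatorial Theory, Series B*, vol. 96, 2006.

[18] D. Arthur and S. Vassilvitskii, "k-means++: The advantages of careful seeding," in *SODA*, 2007.

[19] N. Bousquet and S. Thomassé, "VC-dimension and Erdős–Pósa property," *Discrete Mathematics*, vol. 338, 2015.

[20] H. Le and C. Wulff-Nilsen, "VC set systems in minor-free (di)graphs and applications," arXiv:2304.01790.

[21] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *Journal of the ACM*, vol. 36, 1989.

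[22] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian Journal of Mathematics*, vol. 17, 1965.

[23] T. F. Gonzalez, "Clustering to minimize the maximum intercluster distance," *Theoretical Computer Science*, vol. 38, 1985.
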